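# A Short Stability Proof for Variable-Horizon Switched MPC with Corrected Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main stability theorem of Zhao et al. (2026) on variable-horizon model predictive control (MPC) of constrained switched linear systems. With the constraint sets as printed, the theorem is false: the optimization problem can become infeasible from a state in the claimed domain of attraction. We correct the scheme by enlarging the contracted switching feasible set to its convex hull with the terminal set. If the terminal set is only dwell-time invariant, it is also made to depend on the mode and on the time since the last switch. Under the original horizon and dwell-time conditions, a short counting argument then gives uniform exponential stability of the corrected scheme. If the terminal set is invariant under every local controller, as the original proof presumes, the domain of attraction is exactly the one originally claimed.

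## 1 Introduction

In a switched system, a signal selects at each instant one of several models for the plant. Stable models can combine into an unstable system, and the classical remedy is to keep each mode active for a minimum dwell time (Morse (1996); Liberzon (2003)).

State and input constraints are usually handled by model predictive control (MPC). For a single model, feasibility and stability follow by shifting the previous optimal sequence and appending a local controller (Mayne et al. (2000)). Switched versions with advance knowledge of the switching were developed by Mhaskar et al. (2005) and Bridgeman et al. (2016).

When future switches are unknown, the state must be acceptable to whichever mode comes next. Zhang et al. (2016) secure this through dwell times computed from reachable sets. Ong et al. (2016) optimize against all admissible switching sequences, and Danielson et al. (2019) use switch-robust control invariant sets.

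Zhao et al. (2026) instead reset the horizon at each switch and steer the state into a set that contracts with the number of switches. Their main result, Theorem 2, asserts asymptotic stability under a dwell-time condition taken from the unconstrained system. Their proof, the only one we know of, rests on a list of set properties and an existence theorem of Dehghan and Ong (2012). It then estimates the optimal cost at each switch and treats finitely and infinitely many switches separately.

That proof has a gap. Its shift step needs the terminal set to be invariant and to lie inside the contracted set. The contracted set shrinks to the origin while the terminal set stays fixed, so this inclusion eventually fails. In fact **the theorem is false as printed, and our main theorem concerns a corrected scheme.** The contributions are as follows.

i) We prove persistent feasibility and uniform exponential stability of the corrected scheme, with the plant, cost, horizons and dwell-time condition of Zhao et al. (2026), for every contraction factor in $(0,1)$. For an invariant terminal set, their offline sets and domain of attraction are unchanged, and one online constraint is relaxed. For a terminal set that is only dwell-time invariant, the offline sets are recomputed with modified terminal sets.

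ii) Stability is proved by counting. Inside the terminal set the MPC law is the linear quadratic regulator (LQR), and only boundedly many instants are spent outside. The existence theorem, the estimate of the cost at switches and the case distinction are not needed.

iii) Two examples show that neither correction can be omitted. For the uncorrected scheme, we give a short proof of convergence when initial feasibility and the missing shift step are assumed.

The scheme, its two algorithms and the rescaling of trajectories at a switch are due to Zhao et al. (2026). Finite-time entry into a region governed by a linear controller is the idea behind dual-mode MPC and constrained LQR (Sznaier and Damborg (1987); Michalska and Mayne (1993); Scokaert and Rawlings (1998)). Our time-dependent terminal sets form an invariant multi-set in the sense of Athanasopoulos et al. (2017). What is added here is the correction, and the observation that it makes the entry argument work across switches. No result from these works is invoked in the proofs.

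*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, $\|x\|_P^2=x^\top Px$, and $\mathbb B_r=\{x:\|x\|\le r\}$. The convex hull is written $\operatorname{conv}$.

Section 2 states the problem and the correction. Sections 3 and 4 contain the entire proof of the main theorem. Section 5 treats the uncorrected scheme, Section 6 gives the examples, and Section 7 concludes.

## 2 Problem Formulation

The plant is
$$x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad x_k\in\mathbb X_{\sigma(k)},\quad u_k\in\mathbb U_{\sigma(k)}. \tag{1}$$
The mode $\sigma(k)$ belongs to a finite set $\mathcal M$ and becomes known at time $k$. Each pair $(A_m,B_m)$ is stabilizable. The sets $\mathbb X_m$ and $\mathbb U_m$ are compact convex polyhedra with the origin as an interior point.

**Definition 1.** Let $k_0=0$, and let $k_1<k_2<\cdots$ be the switching instants, finite or infinite in number. *Stage* $s$ consists of the instants $k_s\le k<k_{s+1}$, and a last stage is unbounded. The signal has *dwell times* $\tau_m\in\{1,2,\dots\}$ if every stage in mode $m$ contains at least $\tau_m$ instants.

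Only such signals are considered. In stage $s$ with mode $m$, the elapsed time is $D(k)=k-k_s$ and the horizon is
$$N_k=\max\{N_m^{\max}-D(k),\,N_m^{\min}\}, \tag{2}$$
where $1\le N_m^{\min}\le N_m^{\max}$. Put $\Delta_m=N_m^{\max}-N_m^{\min}$.

Let $\ell_m(x,u)=\|x\|_{Q_m}^2+\|u\|_{R_m}^2$ with $Q_m,R_m\succ0$. Let $P_m\succ 0$ solve the associated discrete algebraic Riccati equation, let $K_m$ be the LQR gain, and put $\bar A_m=A_m+B_mK_m$. With $D=D(k)$ and $N=N_k$, the controller solves
$$V_k=\min\ \sum_{i=0}^{N-1}\ell_m(x_{i|k},u_{i|k})+\|x_{N|k}\|_{P_m}^2 \tag{3a}$$
subject to
$$x_{0|k}=x_k,\qquad x_{i+1|k}=A_mx_{i|k}+B_mu_{i|k}, \tag{3b}$$
$$x_{i|k}\in\mathbb X_m,\quad u_{i|k}\in\mathbb U_m\qquad(0\le i<N), \tag{3c}$$
$$x_{i|k}\in\Theta_{m,s}^{D+i}\qquad(0\le i<N,\ \ D+i\ge\Delta_m), \tag{3d}$$
$$x_{N|k}\in\mathcal T_m^{D+N}, \tag{3e}$$
and applies the first optimal input. The sets in (3d) and (3e), defined below, are compact and convex, so a feasible problem has exactly one minimizer. Completing the square with the Riccati equation gives
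$$\ell_m(x,u)+\|A_mx+B_mu\|_{P_m}^2=\|x\|_{P_m}^2+\|u-K_mx\|_{R_m+B_m^\top P_mB_m}^2. \tag{4}$$

For the terminal set $\mathcal T_\infty$, Zhao et al. (2026) refer to Dehghan and Ong (2012), whose sets are constraint admissible and dwell-time invariant. Accordingly, throughout this paper $\mathcal T_\infty$ is any compact convex neighborhood of the origin such that, for all $m$,
$$\bar A_m^i\mathcal T_\infty\subseteq\bar{\mathbb X}_m\quad(i\ge0),\qquad \bar A_m^i\mathcal T_\infty\subseteq\mathcal T_\infty\quad(i\ge\tau_m), \tag{5}$$
where $\bar{\mathbb X}_m=\{x\in\mathbb X_m:K_mx\in\mathbb U_m\}$. We call $\mathcal T_\infty$ *invariant* if also $\bar A_m\mathcal T_\infty\subseteq\mathcal T_\infty$ for all $m$.

Fix $\lambda\in(0,1)$, and let $\Xi$ be the switching feasible set of Section 3.1. The **original scheme** uses $\lambda^s\Xi$ in (3d), and $\mathcal T_\infty$ as the terminal set in (3e) and in both algorithms below. The **corrected scheme** uses, for $d\ge0$,
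$$\mathcal T_m^d=\{x:\ \text{for all } i\ge0,\ \ \bar A_m^ix\in\bar{\mathbb X}_m,\ \text{ and }\ \bar A_m^ix\in\mathcal T_\infty\text{ if } d+i\ge t_m\}, \tag{6}$$
$$\Theta_{m,s}^d=\operatorname{conv}\big(\lambda^s\Xi\cup\mathcal T_m^d\big). \tag{7}$$
Here $t_m\le\tau_m$ is the least $t\ge0$ such that $\bar A_m^i\mathcal T_\infty\subseteq\mathcal T_\infty$ for all $i\ge t$.

If $\mathcal T_\infty$ is invariant, then $t_m=0$ and every $\mathcal T_m^d$ equals $\mathcal T_\infty$. The only change is then (7), the smallest convex enlargement of $\lambda^s\Xi$ that contains the terminal set. The reader may keep this case in mind.

The sets (6) are compact and convex. By (5), (6) and the boundedness of the powers of $\bar A_m$, there is $r>0$ such that, for all $m,m',d$:

- **(T1)** $\mathbb B_r\subseteq\mathcal T_m^d\subseteq\bar{\mathbb X}_m$;
- **(T2)** $\bar A_m\mathcal T_m^d\subseteq\mathcal T_m^{d+1}\subseteq\mathcal T_m^d$;
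- **(T3)** $\mathcal T_m^d\subseteq\mathcal T_\infty\subseteq\mathcal T_{m'}^0$ whenever $d\ge\tau_m$.

Sections 3 and 4 concern the corrected scheme.

## 3 Persistent Feasibility

### 3.1 Switching Feasible Set

Call a finite trajectory of mode $m$ *admissible* if it obeys (3c). Let $\mathcal P_m(\mathcal S)$ be the set of $x\in\mathbb X_m$ with $A_mx+B_mu\in\mathcal S$ for some $u\in\mathbb U_m$, and write $\mathcal P_m^t$ for the $t$-fold iterate. Abbreviate $\mathcal T_m=\mathcal T_m^{N_m^{\max}}$.

Let $\mathcal G_m(\mathcal S)$ be the set of initial states of admissible trajectories that lie in $\mathcal S$ at the steps $\Delta_m\le i<N_m^{\max}$ and in $\mathcal T_m$ at step $N_m^{\max}$. In this notation, the first algorithm of Zhao et al. (2026) is the following.

> **Algorithm 1 (switching feasible set).** Start from $\Xi_0=\bigcap_m\bigcap_{0\le t<\tau_m}\mathcal P_m^t(\mathbb X_m)$. Iterate $\Xi_{j+1}=\Xi_j\cap\bigcap_m\mathcal G_m(\lambda\Xi_j)$. The output is $\Xi=\bigcap_j\Xi_j$.

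Each step preserves compactness, convexity and membership of the origin.

**Lemma 1.** $\Xi\subseteq\mathcal G_m(\lambda\Xi)$ for every $m$.

**Proof.** Let $x\in\Xi$. The input sequences that witness $x\in\mathcal G_m(\lambda\Xi_j)$ form a nonempty compact set, which decreases with $j$. A sequence common to all these sets witnesses $x\in\mathcal G_m(\lambda\Xi)$. ∎

### 3.2 Persistent Feasibility

We say that the state is *captured* at time $k$ if $x_k\in\mathcal T_{\sigma(k)}^{D(k)}$.

**Lemma 2.** If the state is captured at time $k$, then (3) is feasible, $u_k=K_{\sigma(k)}x_k$, and the state is captured at time $k+1$.

**Proof.** By (T2), the inputs $u_{i|k}=K_mx_{i|k}$ give $x_{i|k}\in\mathcal T_m^{D+i}$ for all $i$. They are feasible by (T1) and (7). Summing (4) along the horizon shows that they are the unique minimizer. Hence $x_{k+1}\in\mathcal T_m^{D+1}$. If a switch occurs at $k+1$, then $D+1\ge\tau_m$ and (T3) applies. ∎

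**Theorem 1.** Consider the corrected scheme with $\Delta_m\le\tau_m$ for all $m$. If (3) is feasible at $k=0$, then it is feasible at every $k$. Moreover, for every stage and every switch,
$$\sum_{k\text{ in stage }s}\ell_{\sigma(k)}(x_k,u_k)\le V_{k_s}, \tag{8}$$
$$x_{k_{s+1}}\in\operatorname{conv}(\lambda^s\Xi\cup\mathcal T_\infty). \tag{9}$$

**Proof.** Suppose that (3) is feasible at an instant $k$ of stage $s$ with mode $m$.

*No switch at $k+1$.* Form the *shifted sequence*: delete the first optimal input and, if $N_{k+1}=N_k$, append $K_mx_{N|k}$. The sets in (3d) and (3e) are indexed by elapsed time, so the retained states keep their constraints. If an input is appended, the old terminal state lies in $\mathcal T_m^{D+N}\subseteq\Theta_{m,s}^{D+N}\cap\bar{\mathbb X}_m$, and its successor lies in $\mathcal T_m^{D+N+1}$. So the shifted sequence is feasible.

By (4), appending does not change the cost. Hence $V_{k+1}\le V_k-\ell_m(x_k,u_k)$. Together with $\ell_m(x_k,u_k)\le V_k$, this telescopes to (8).

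*A switch to $m'$ at $k+1$.* Now $D+1\ge\tau_m\ge\Delta_m$. Thus $x_{k+1}\in\Theta_{m,s}^{D+1}$, by (3d) if $N>1$ and by (3e) if $N=1$. With (T3), this gives (9).

The states from which the new problem is feasible form a convex set. This set contains $\mathcal T_\infty\subseteq\mathcal T_{m'}^0$ by Lemma 2. It also contains $\lambda^s\Xi$. Indeed, multiply a trajectory given by Lemma 1 for mode $m'$ by $\lambda^s$. The result lies in $\lambda^{s+1}\Xi$ at the steps required by (3d). It satisfies (3c) and (3e) because those sets are convex and contain the origin. By (9), the new problem is feasible from $x_{k+1}$. ∎

## 4 Stability

Choose $\rho_m>0$ and $\lambda_m\in(0,1)$ with $\|\bar A_m^n\|\le\rho_m\lambda_m^n$ for all $n\ge1$. The dwell-time condition of Zhao et al. (2026) is
$$\rho_m\lambda_m^{\tau_m}<1\qquad\text{for all }m\in\mathcal M. \tag{10}$$
Under (10), every sufficiently small ball satisfies (5), so a terminal set exists. The next lemma is the classical dwell-time estimate.

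**Lemma 3.** Under (10), there are $\rho\ge1$ and $\gamma\in(0,1)$ such that $\|x_l\|\le\rho^2\gamma^{l-k}\|x_k\|$ whenever $l\ge k$ and $u_j=K_{\sigma(j)}x_j$ for $k\le j<l$.

**Proof.** Take $\rho=\max\{1,\max_m\rho_m\}$. Take $\gamma<1$ with $\gamma\ge\lambda_m$ and $\gamma^{\tau_m}\ge\rho_m\lambda_m^{\tau_m}$ for all $m$. Then $\|\bar A_m^n\|\le\rho\gamma^n$ for all $n$, and $\|\bar A_m^n\|\le\gamma^n$ for $n\ge\tau_m$. The interval $[k,l)$ consists of complete stages and at most two incomplete ones. ∎

The second algorithm of Zhao et al. (2026) produces the domain of attraction.

> **Algorithm 2 (domain of attraction).** Start from $\mathcal W_0=\mathcal T_m$. For $1\le t\le N_m^{\min}$, set $\mathcal W_t=\mathcal W_{t-1}\cup(\mathcal P_m(\mathcal W_{t-1})\cap\Xi)$. The output is $\mathcal F_m=\mathcal W_{N_m^{\min}}\cup\mathcal P_m^{\Delta_m}(\mathcal W_{N_m^{\min}})$.

Note that $\mathcal F_m\supseteq\mathcal T_m\supseteq\mathbb B_r$.

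**Theorem 2.** Consider system (1) under the corrected scheme (2), (3), (6), (7), with any $\lambda\in(0,1)$ and any $\mathcal T_\infty$ as in (5). Suppose that $\Delta_m\le\tau_m$ for all $m$ and that (10) holds. Then there are $C\ge1$ and $\gamma\in(0,1)$ with the following property. For every signal with dwell times $\tau_m$ and every $x_0\in\mathcal F_{\sigma(0)}$, problem (3) is feasible at all times and
$$\|x_k\|\le C\gamma^k\|x_0\|\qquad(k\ge0).$$
In particular, the closed loop is asymptotically stable.

**Proof.** **Feasibility:** Let $m=\sigma(0)$. By Algorithm 2, some admissible trajectory from $x_0$ reaches $\mathcal T_m$ at a step $n\le N_m^{\max}$ and lies in $\Xi$ at all steps $\Delta_m\le i<n$. Continue it with the gain $K_m$. By (T2), it stays in $\mathcal T_m$, which is contained in $\mathcal T_m^i$ for every $i\le N_m^{\max}$. So (3) is feasible at $k=0$, and Theorem 1 applies.

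**Stability:** By compactness, some constant $\bar V$ bounds the cost (3a) of every admissible trajectory, in any mode $m$, that has length at most $N_m^{\max}$ and ends in $\mathbb X_m$. Choose $q>0$ with $Q_m\succeq qI$ for all $m$, and an integer $S\ge0$ with $\lambda^S\Xi\subseteq\mathcal T_\infty$.

We count the instants at which the state is not captured. At each of them $\|x_k\|>r$ by (T1), so $\ell_{\sigma(k)}(x_k,u_k)>qr^2$. By (8), a stage contains at most $\bar V/(qr^2)$ of them. By (9), (T3) and Lemma 2, none occurs after stage $S$. Hence the state is first captured at a time
$$\kappa\le k^*:=\frac{(S+1)\bar V}{qr^2}.$$
By Lemma 2, $u_k=K_{\sigma(k)}x_k$ for all $k\ge\kappa$.

It remains to read off the constant. Let $b\ge r$ bound the norm on $\bigcup_m\mathbb X_m$. If $\|x_0\|\le r$, then $\kappa=0$, and Lemma 3 gives $\|x_k\|\le\rho^2\gamma^k\|x_0\|$. Otherwise, use $\|x_k\|\le b$ up to time $\kappa$ and Lemma 3 afterwards to get $\|x_k\|\le\rho^2\gamma^{k-k^*}b$ for all $k$. Thus $C=\rho^2\gamma^{-k^*}b/r$ works. ∎

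**Remark 1.** The optimal costs in different stages are never compared. The contraction serves only to bring $\lambda^s\Xi$ inside $\mathcal T_\infty$. The argument also delivers Lyapunov stability and a uniform rate, whereas the proof in Zhao et al. (2026) addresses only convergence.

**Remark 2.** Only finitely many different sets (7) occur, since $\mathcal T_m^d$ is constant for $d\ge t_m$, and $\Theta_{m,s}^d=\mathcal T_m^d$ once $\lambda^s\Xi\subseteq\mathbb B_r$. If $\Xi$ and the sets $\mathcal T_m^d$ are polytopes, then (3) is still a quadratic program.

## 5 Switched MPC with the Original Sets

The proof in Zhao et al. (2026) takes initial feasibility and feasibility of the shifted sequence for granted. If both are assumed, their conclusion follows for the original scheme from a single sum.

**Proposition 1.** Consider a run of the original scheme with $\Delta_m\le\tau_m$ for all $m$. Assume that (3) is feasible at $k=0$. Assume also that, whenever (3) is feasible at $k$, the shifted sequence satisfies the constraints that would apply at $k+1$ without a switch. Then (3) is always feasible and $x_k\to0$.

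If, in addition, (10) holds and the origin is interior to $\Xi$, then for each $\varepsilon>0$ there is $\delta>0$ such that every such run starting in $\mathbb B_\delta$ stays in $\mathbb B_\varepsilon$.

**Proof.** The shift assumption gives feasibility within stages, and (8) as before. At $k=k_{s+1}-1$ it gives $x_{k_{s+1}}\in\lambda^s\Xi$, by (3d) with $i=0$. Lemma 1 holds with terminal set $\mathcal T_\infty$, by the same proof. Its trajectory, multiplied by $\lambda^s$, is feasible at $k_{s+1}$ and costs at most $\lambda^{2s}\bar V$. Therefore
$$q\sum_k\|x_k\|^2\le\sum_sV_{k_s}\le\bar V+\frac{\bar V}{1-\lambda^2},$$
and $x_k\to0$.

For the second claim, choose $S$ with $\lambda^{2S}\bar V\le q\varepsilon^2$. By (8), the state lies in $\mathbb B_\varepsilon$ after stage $S$. In stages $0,\dots,S$, all constraint sets contain balls about the origin of a fixed radius. For small $\delta$, induction on $k$ and Lemma 3 show that the LQR predictions in these stages have norm at most $\rho^3\delta$, are feasible, and hence are optimal by (4). In these stages $\|x_k\|\le\rho^2\delta\le\varepsilon$. ∎

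## 6 Examples

Both examples satisfy the hypotheses of Theorem 2 of Zhao et al. (2026).

**Example 1: the set $\lambda^s\Xi$ must be changed.** Write $x=(y,z)$ and $\mathcal H_a=[-a,a]\times[-1,1]$. Take
$$A_1=\begin{bmatrix}1/4&0\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}1/2&0\\1&0\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$
For both modes, let $\mathbb X_m=\mathcal H_{32}$, $\mathbb U_m=[-32,32]$, $Q_m=I$, $R_m=1$, $\tau_m=1$, $N_m^{\min}=1$ and $N_m^{\max}=2$. Then
$$P_1=\operatorname{diag}(16/15,\,1),\quad K_1=0,\qquad P_2=\operatorname{diag}(2,\,1),\quad K_2=[-1/2\ \ \ 0].$$
Thus $\bar A_1x=(y/4,0)$ and $\bar A_2x=(y/2,y/2)$. Condition (10) holds with $\rho_m=\sqrt2$ and $\lambda_m=1/2$.

Let $\lambda\in[1/2,1)$, and let $\mathcal T_\infty=\mathcal H_c$ with any $c\in[1,2]$. This set is invariant. The choice $c=2$ gives the maximal admissible invariant set, and $c=2\lambda$ gives the maximal admissible $\lambda$-contractive set.

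An admissible input can always send $z$ to zero, so the algorithms restrict only $y$. They return $\Xi=\mathcal H_{4c}$ and $\mathcal F_1=\mathcal H_{16c}$. Run the original scheme from $x_0=(16c,0)\in\mathcal F_1$, with $\sigma(0)=1$ and $\sigma(k)=2$ for $k\ge1$.

- At $k=0$, zero input is feasible and optimal, so $x_1=(4c,0)$.
- At $k=1$, the predictions $(2c,0)$, $(c,0)$ are feasible. Hence $x_2=(2c,z_2)$ lies in $\lambda\Xi$.
- At $k=2$, the horizon is one. The controller minimizes $(z_3-2c)^2+z_3^2$ over $|z_3|\le1$. Since $c\ge1$, it produces $x_3=(c,1)$.
- At $k=3$, constraint (3d) requires $x_3\in\lambda\Xi$, and hence $1\le\lambda$. The problem is infeasible.

A smaller $\lambda$ does not help. For $\lambda<1/2$, Lemma 1 with $m=2$ forces $\Xi\subseteq\{y=0\}$. The original problem is then infeasible at $k=0$ from $(c,0)\in\mathcal F_1$.

So Theorems 1 and 2 of Zhao et al. (2026) fail as printed. With (7), Theorem 2 above applies on the same set $\mathcal F_1$.

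**Example 2: a terminal set that is not invariant may have to be changed.** In $\mathbb R^4$ with standard basis $e_1,\dots,e_4$, take $B_1=B_2=0$ and $A_2=0$. Let $A_1e_j=e_{j+1}/2$ for $j\le3$, and $A_1e_4=0$. Put
$$\mathbb X_1=[-8,8]^4,\qquad \mathbb X_2=[-8,8]^3\times[-\tfrac12,\tfrac12],\qquad \tau_m=\Delta_m=2.$$
Then $K_m=0$, and (10) holds with $\rho_m=1$ and $\lambda_m=1/2$. The largest set satisfying (5) is
$$\mathcal T_\infty=[-4,4]\times[-2,2]\times[-8,8]\times[-\tfrac12,\tfrac12].$$

In mode 1, the trajectory from $x_0=8e_1$ is $x_1=4e_2$, $x_2=2e_3$, $x_3=e_4$. Since $x_2\in\mathcal T_\infty$, Algorithm 2 run with terminal set $\mathcal T_\infty$ accepts $x_0$, for every $\lambda$ and every $N_1^{\min}$. A switch at $k=3$ gives $x_3\notin\mathbb X_2$, whatever the inputs. Hence no controller achieves the originally claimed domain in this example. The terminal sets (6) remove this defect.

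## 7 Conclusion

The stability theorem of Zhao et al. (2026) fails with its printed constraint sets. It holds, with a uniform exponential rate and under the same horizon and dwell-time conditions, once the sets are replaced by (6) and (7). For an invariant terminal set, the domain of attraction is unchanged. The proof bounds the number of instants before the controller becomes the LQR. The short-horizon variants in Zhao et al. (2026) are not treated here.
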